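# Almost every signed image on a convex domain lifts to a surface of infinite genus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boscain, Duplaix, Gauthier and Rossi proved that the Gaussian smoothing of a generic image in $L^2(\mathcal D,\mathbb R)$ is a Morse function, so that it lifts to a smooth surface in $PT\mathbb R^2$. Their generic set is open and dense over a compact part of the plane, but only residual over the whole plane. We show that this loss cannot be avoided, and we measure it. As in their theorem, images may take both signs.

Our main result concerns bounded convex domains. For almost every image, in the sense of prevalence, the lifted surface has infinite genus. Its genus over the disc of radius $\rho$ equals an explicit volume $V(\rho)$, depending only on $\mathcal D$, up to a factor $(\log V(\rho))^{1+o(1)}$. In the lower bound the exponent $1$ cannot be decreased. The volume has order $\log^2\rho$ for polygons and $\sqrt\rho$ for $C^2$ boundaries, and these are the extreme cases.

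On every bounded domain we also prove that non-Morse images are dense. For a residual set of signed images the genus exceeds any prescribed rate along a sequence of radii, and the heat kernel integral defining the hypoelliptic evolution diverges. For almost every image this integral converges.

## 1. Introduction

This paper concerns the first steps of the reconstruction algorithm that Boscain, Duplaix, Gauthier and Rossi [4] built on the model of vision of Petitot, Citti and Sarti [6]. Let $\mathcal D\subset\mathbb R^2$ be a bounded open domain. An *image* is a function $\mathcal I\in L^2(\mathcal D,\mathbb R)$, extended by zero. Three operations are applied to it.

1. The image is smoothed: $f=\mathcal I*G$, with $G$ an isotropic Gaussian.
2. The function $f$ is lifted to a distribution $\bar f$ on $PT\mathbb R^2=\mathbb R^2\times\mathbb R/\pi\mathbb Z$, supported on
$$S_f=\{(x,\theta):\ \nabla f(x)\cdot(\cos\theta,\sin\theta)=0\}.$$
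If $f$ is Morse, $S_f$ is an embedded surface with a Möbius strip over each critical point.
3. The distribution $\bar f$ is evolved by a hypoelliptic heat equation.

Two theorems of [4, Appendix A] support this construction. The images for which $f$ is Morse on a given compact set form an open dense set. Those for which $f$ is Morse on $\mathbb R^2$ form a residual set.

Since $\mathcal I$ has bounded support, one may hope that nothing happens far from $\mathcal D$. The second set would then contain an open dense set, and a typical $S_f$ would have finite topology. We prove that both hopes fail. Write $N(\rho)$ for the number of critical points of $f$ in $\{|x|\le\rho\}$.

**A)** If $\mathcal D$ is convex, then for almost every image and every $\gamma>1$,
$$V(\rho)(\log V(\rho))^{-\gamma}\le N(\rho)\le V(\rho)(\log V(\rho))^{\gamma}\qquad\text{for all large }\rho .$$
Here $V(\rho)$ is an integral of areas of caps of $\mathcal D$. For $\gamma<1$ the lower bound does not hold for almost every image (Theorem 3).

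**B)** For convex $\mathcal D$ one has $c\log^2\rho\le V(\rho)\le C\sqrt\rho$. Polygons attain the first order and $C^2$ domains the second (Proposition 4). In particular $S_f$ has infinite genus for almost every image.

**C)** For every bounded domain, the set of images with Morse smoothing has empty interior. On a residual set, $N(\rho)$ exceeds any prescribed function along a sequence of radii (Theorem 13).

**D)** The Morse property does not suffice for the third operation. For every bounded domain, on a residual set of images, $\bar f$ is not tempered and its integral against the heat kernel diverges at every point and time. For almost every image this integral converges (Theorems 13 and 14).

**Remark 1.** Changes of sign are essential. If $\mathcal I\ge0$ is nonzero, then $x+\nabla f(x)/f(x)$ is a barycenter of points of $\mathcal D$, so all critical points lie in the convex hull of $\mathcal D$. We work in the space $L^2(\mathcal D,\mathbb R)$ of the genericity theorems of [4]. Signed images also arise when a picture is extended by a grey level $c$ instead of black: the critical points are then those given by the image $\mathcal I-c$. The phenomena above occur far from $\mathcal D$, where $f$ is very small. They concern the mathematical model, and not the discretized scheme of [4].

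The closest earlier result is the genericity theorem of [4], which is recalled in the survey [3]. The local singularities of Gaussian smoothing were classified by Damon [8]. Counting results have mostly concerned positive mixtures. Kashyap and Krishnapur [15] construct mixtures with many modes. Améndola and Rodriguez [1] prove that a finite mixture has finitely many modes, and Okuno [16], following Wang, that it has finitely many critical points.

For general entire maps, Cornalba and Shiffman [7] showed that growth does not control the number of zeros. Buhovsky et al. [5] recover a bound for a coarse count. Such bounds use only the maximum modulus, and for the maps arising here they are at least of order $\rho^2$. Enciso, Peralta-Salas and Romaniega [10] compute the growth of the expected number of critical points of certain Gaussian random waves. Our lower bound differs from such computations because it must survive the addition of an arbitrary deterministic image. We know of no earlier lower bound for typical signed images. The contrast between A) and C) parallels the one found for periodic orbits by Kaloshin [13] and by Kaloshin and Hunt [14].

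Several tools are borrowed. We use the geometry of caps in the manner of Bárány and Larman [2], together with Hörmander's covering argument for slowly varying metrics [11, §1.4]. Lemma 9 combines Taylor truncation with Bézout's theorem, as in [5].

Section 2 fixes the notation and states the main theorem, which is proved in Section 3. Appendix A treats arbitrary bounded domains and proves C) and D). It does not depend on Section 3.

## 2. The model and the main theorem

### 2.1. Smoothing as a Laplace transform

After a dilation, $G(x)=(2\pi)^{-1}e^{-|x|^2/2}$. Put $u(y)=G(y)\mathcal I(y)$. Then
$$f(x)=f_u(x)=e^{-|x|^2/2}F_u(x),\qquad F_u(x):=\int_{\mathcal D}e^{x\cdot y}u(y)\,dy .$$
The map $\mathcal I\mapsto u$ is a linear automorphism of $L^2(\mathcal D,\mathbb R)$. It preserves all the notions of genericity used here, so from now on we call $u$ the image. We write $\|u\|$ for its $L^2$ norm. The map $u\mapsto f_u$ is continuous into $C^\infty(\mathbb R^2)$.

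Suppose that $f$ is Morse. The projection $S_f\to\mathbb R^2$ is a diffeomorphism away from the critical points, and the preimage of a small disc around each of them is a Möbius strip [4, §2]. So, if the circle $|x|=\rho$ contains no critical point, the part of $S_f$ over $\{|x|\le\rho\}$ is a disc with $N(\rho)$ cross-caps. This number is its (non-orientable) genus.

### 2.2. Almost every image

We use the translation-invariant notion of full measure due to Christensen and to Hunt, Sauer and Yorke [12].

**Definition 2.** A Borel set $\mathcal S\subset L^2(\mathcal D,\mathbb R)$ is *prevalent* if there is a random image $w$ such that
$$\mathbb P(u+w\in\mathcal S)=1\quad\text{for every image }u .$$
We call $w$ a *witness*. A property holds for *almost every image* if it holds on a prevalent Borel set.

Conditioning a witness on a compact set of positive probability gives a bounded witness. Prevalent sets are dense, and countable intersections of prevalent sets are prevalent [12]. In finite dimension, prevalence means full Lebesgue measure.

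If $X\subset\mathbb R^2$ is $\sigma$-compact, the images with at least $n$ critical points in $X$ form an $F_\sigma$ set. The images with Morse smoothing form a $G_\delta$ set. This gives the measurability of the counting events below.

### 2.3. The growth of the genus

Let $h(x)=\sup_{y\in\mathcal D}x\cdot y$ be the support function of $\mathcal D$. Define
$$\ell_x(y)=h(x)-x\cdot y,\qquad K_x=\{y\in\mathcal D:\ \ell_x(y)<1\}.$$
Thus $K_x$ is the cap of $\mathcal D$ of depth $1/|x|$ in the direction of $x$. Denoting area by $|\cdot|$, put
$$v(x)=|K_x|,\qquad V(\rho)=\int_{|x|\le\rho}v(x)\,dx .$$
Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\mathcal D$, and $a\asymp b$ means $cb\le a\le Cb$.

**Theorem 3.** *Let $\mathcal D$ be bounded, open and convex.*

*(i) For almost every image in $L^2(\mathcal D,\mathbb R)$, the function $f$ is Morse and, for every $\gamma>1$,*
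$$\frac{V(\rho)}{(\log V(\rho))^{\gamma}}\le N(\rho)\le V(\rho)(\log V(\rho))^{\gamma}\qquad\text{for all large }\rho. \tag{1}$$

*(ii) If $\gamma<1$, it is false that the lower bound in (1) holds for almost every image.*

**Proposition 4.** *Let $\mathcal D$ be bounded, open and convex. Then $V(2\rho)\le4V(\rho)$ and, for large $\rho$,*
$$c\log^2\rho\le V(\rho)\le C\sqrt\rho .$$
*If $\mathcal D$ is a polygon, $V(\rho)\asymp\log^2\rho$. If $\partial\mathcal D$ is $C^2$, $V(\rho)\asymp\sqrt\rho$.*

**Corollary 5.** *For almost every signed image on a bounded convex domain, $S_f$ is a smooth surface of infinite genus. Moreover $N(\rho)=(\log\rho)^{2+o(1)}$ if the domain is a polygon, and $N(\rho)=\rho^{1/2+o(1)}$ if its boundary is $C^2$.*

**Remark 6.** We do not decide the case $\gamma=1$ of the lower bound, and we do not claim that the logarithmic factor in the upper bound is optimal.

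## 3. Counting the critical points

We cover the far part of the plane by cells, about $V(\rho)$ of which lie within distance $\rho$ of the origin. In each cell, a suitable perturbation creates a critical point as soon as it dominates the rest of the image there. A Bessel-type inequality shows that any given image is small in most cells. Perturbations placed in randomly chosen cells therefore succeed, whatever the image.

Throughout this section $\mathcal D$ is convex.

### 3.1. An inequality for the Laplace transform

**Lemma 7.** *For every image $u$,*
$$\int_{\mathbb R^2}e^{-2h(x)}F_u(x)^2\,dx\le4\pi^2\|u\|^2 .$$

*Proof.* By Fatou's lemma we may assume $u\in C_c^\infty(\mathcal D)$. For a unit vector $\omega$ and $\operatorname{Re}\zeta\ge0$, put
$$\varphi(\zeta)=\zeta^{1/2}e^{-\zeta h(\omega)}F_u(\zeta\omega)=\zeta^{1/2}\int e^{-\zeta\ell_\omega(y)}u(y)\,dy .$$
Since $\ell_\omega\ge0$ on $\mathcal D$, two integrations by parts give $\varphi(\zeta)=O((1+|\zeta|)^{-3/2})$. So $\varphi$ belongs to the Hardy space $H^2$ of the right half-plane. The Fejér–Riesz inequality ([9, Theorem 3.13], transferred to the half-plane) states that
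$$\int_0^\infty|\varphi(t)|^2dt\le\frac12\int_{\mathbb R}|\varphi(it)|^2dt .$$
Integrate over $\omega\in S^1$. In polar coordinates, the left side becomes the integral in the statement. The right side becomes $\int_{\mathbb R^2}|F_u(i\xi)|^2d\xi$, which equals $4\pi^2\|u\|^2$ by Plancherel's theorem. ∎

### 3.2. The geometry of caps

For $p\in\mathbb R^2$, choose $y_p\in\overline{\mathcal D}$ with $\ell_p(y_p)=0$, and put $K_p^t=\{y\in\mathcal D:\ell_p(y)<t\}$. Convexity gives
$$y_p+\tfrac st\,(K_p^t-y_p)\subset K_p^s\qquad(0<s\le t). \tag{2}$$
The widths of $K_p$ define a norm
$$\|\xi\|_p=\sup_{y,y'\in K_p}\xi\cdot(y-y').$$
Clearly $\|p\|_p\le1$. Apply (2) with $s=1$, first with $t>\max\{1,\ell_p(y)\}$ and then with $t=1+|p|\operatorname{diam}\mathcal D$, for which $K_p^t=\mathcal D$. This gives
$$|\xi\cdot(y-y_p)|\le\|\xi\|_p\max\{1,\ell_p(y)\}\quad(y\in\mathcal D),\qquad \|\xi\|_p\ge\frac{c|\xi|}{1+|p|}. \tag{3}$$

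Let $\mathbb B$ be the open unit disc. By John's theorem there are a point $m=m_p$ and an invertible matrix $A=A_p$ with $m+A\mathbb B\subset K_p\subset m+2A\mathbb B$. Hence
$$2|A^T\xi|\le\|\xi\|_p\le4|A^T\xi|,\qquad v(p)\asymp|\det A|,\qquad\|A^{-1}\|\le C(1+|p|). \tag{4}$$
In particular, a ball of radius $t$ for $\|\cdot\|_p$ has area $\asymp t^2/v(p)$. Put
$$B_p^*=\{x:\ \|x-p\|_p\le1/4\}.$$

**Lemma 8.** *If $x\in B_p^*$, then*
$$0\le h(x)-x\cdot y_p\le\tfrac14,\qquad|\ell_x-\ell_p|\le\tfrac12\max\{1,\ell_p\}\ \text{ on }\mathcal D,$$
$$\tfrac12\|\cdot\|_p\le\|\cdot\|_x\le2\|\cdot\|_p,\qquad\tfrac14v(p)\le v(x)\le4v(p).$$

*Proof.* For $y\in\mathcal D$, (3) gives
$$x\cdot(y-y_p)\le-\ell_p(y)+\tfrac14\max\{1,\ell_p(y)\}\le\tfrac14 .$$
This proves the first assertion. The second follows from it, from (3), and from the identity
$$\ell_x(y)-\ell_p(y)=h(x)-x\cdot y_p-(x-p)\cdot(y-y_p).$$
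Consequently $K_p^{1/2}\subset K_x\subset K_p^2$, and (2) gives the last two assertions. ∎

*Proof of Proposition 4.* The inclusion $K_{2x}\subset K_x$ gives $V(2\rho)\le4V(\rho)$.

*Upper bound.* Let $u$ be the indicator of the points of $\mathcal D$ within distance $1/\rho$ of the boundary. Then $\|u\|^2\le C/\rho$. For $|x|\ge\rho$ we have $u=1$ on $K_x$, so $e^{-h(x)}F_u(x)\ge v(x)/e$. By Lemma 7 and the Cauchy–Schwarz inequality,
$$\int_{\rho\le|x|\le2\rho}v\le C\rho\Big(\int_{|x|\ge\rho}v^2\Big)^{1/2}\le C\sqrt\rho .$$
Now sum over dyadic annuli.

*Lower bound.* Let $\mathcal D(t)$ be the union of all intersections of $\mathcal D$ with closed half-planes that have area at most $t$. Bárány and Larman [2] proved that $|\mathcal D(t)|\ge ct\log(1/t)$ for small $t$. By Fubini's theorem,
$$V(\rho)=\int_{\mathcal D}|Z_y\cap\rho\mathbb B|\,dy,\qquad Z_y=\{x:\ell_x(y)<1\}.$$
The set $Z_y$ is convex and contains the disc $\mathbb B/\operatorname{diam}\mathcal D$.

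Let $y\in\mathcal D(1/s)$, where $s_0\le s\le\rho$ and $s_0$ is a large constant. There is $p$ with $\ell_p(y)=1/3$ and $|K_p^{1/3}|\le1/s$. Then $v(p)\le9/s$ by (2), and $B_p^*\subset Z_y$ by Lemma 8. Hence $|Z_y|\ge cs$. If $Z_y\not\subset\rho\mathbb B$, convexity gives $|Z_y\cap\rho\mathbb B|\ge c\rho$. In either case $|Z_y\cap\rho\mathbb B|\ge cs$. Therefore
$$V(\rho)\ge c\int_{s_0}^\rho|\mathcal D(1/s)|\,ds\ge c\log^2\rho .$$

*Polygons.* Let $x$ belong to the normal cone at a vertex $a$ with edge directions $d_1,d_2$. Every point of $\mathcal D$ has the form $a+s_1d_1+s_2d_2$ with $0\le s_i\le C$, and there $\ell_x=s_1|x\cdot d_1|+s_2|x\cdot d_2|$. So
$$v(x)\le C(1+|x\cdot d_1|)^{-1}(1+|x\cdot d_2|)^{-1}.$$
Integration in the variables $x\cdot d_i$ gives $V(\rho)\le C\log^2\rho$.

*Smooth boundaries.* If $\partial\mathcal D$ is $C^2$, an interior disc of fixed radius is tangent at each boundary point. So $v(x)\ge c|x|^{-3/2}$ for large $x$, and $V(\rho)\ge c\sqrt\rho$. ∎

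### 3.3. An averaged Bézout inequality

**Lemma 9.** *Let $\Theta:\{z\in\mathbb C^2:|z|<4\}\to\mathbb C^2$ be holomorphic, real at real points, and bounded by $M\ge2$. Then*
$$\int_{[-1,1]^2}\#\{z\in\mathbb B:\ \Theta(z)=\xi\}\,d\xi\le C\log^2M$$
*with an absolute constant $C$.*

*Proof.* Let $P$ be the Taylor polynomial of $\Theta$ of degree $n=\lceil2\log_2M\rceil$. The homogeneous part of degree $k$ is bounded by $M(|z|/4)^k$. So $|\Theta-P|\le M2^{-n}\le1/M$ for $|z|\le2$. On $\mathbb B$, Cauchy's estimates give $\|D\Theta\|\le CM$ and $\|D\Theta-DP\|\le C/M$. Hence $|\det D\Theta-\det DP|\le C$.

By the area formula, the integral in the statement equals
$$\int_{\mathbb B\cap\Theta^{-1}([-1,1]^2)}|\det D\Theta|\le C+\int_{\mathbb B\cap P^{-1}([-2,2]^2)}|\det DP| .$$
Almost every value of $P$ is regular, and a regular value has at most $n^2$ real preimages by Bézout's theorem. The area formula therefore bounds the last integral by $16n^2$. ∎

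### 3.4. Critical points in one cell

Near $p$ we use the coordinate $z=A^T(x-p)$, and on $\mathcal D$ the coordinate $Y=A^{-1}(y-m)$. Define
$$H_u(z)=|\det A|^{-1/2}e^{-h(p)-m\cdot(x-p)}F_u(x)=|\det A|^{-1/2}\int_{\mathcal D}e^{z\cdot Y-\ell_p(y)}u(y)\,dy. \tag{5}$$
The size of $u$ near $p$ is measured by the seminorm
$$M_p(u)=\sup\{|H_u(z)|:\ z\in\mathbb C^2,\ |z|\le1/32\}.$$

**Lemma 10.** *For all $p$ and $u$,*
$$M_p(u)^2\le C\int_{B_p^*}e^{-2h}F_{|u|}^2\,dx\le C\|u\|^2 .$$

*Proof.* We have $|H_u(z)|\le H_{|u|}(\operatorname{Re}z)$. The function $H_{|u|}$ is convex on $\mathbb R^2$, so its value at the center of a disc is at most its mean on that disc. Thus
$$M_p(u)^2\le C\int_{z\in\mathbb R^2,\ |z|\le1/16}H_{|u|}(z)^2\,dz .$$
Here $dz=|\det A|\,dx$, and $x\in B_p^*$ by (4). By Lemma 8,
$$h(x)-h(p)-m\cdot(x-p)=\big(h(x)-x\cdot y_p\big)+(x-p)\cdot(y_p-m)\le\tfrac12 .$$
This gives the first inequality. The second is Lemma 7. ∎

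**Proposition 11.** *There are positive constants $r<1/32$, $\rho_0$, $c_0$ and $C$, depending only on $\mathcal D$, with the following properties. For $|p|\ge\rho_0$, the sets*
$$B_p=\{x:\|x-p\|_p<r/3\},\qquad Q_p=\{x:|A_p^T(x-p)|<r\}$$
*satisfy $B_p\subset Q_p\subset B_p^*\cap\{|x-p|\le|p|/2\}$. Moreover, there are images $a_p,a_p',s_p$ of norm at most $C$ such that, for all images $u$ and $w$:*

*(a) If $t\ne0$ and $M_p(u)\le c_0|t|$, then $f_{u+ts_p}$ has a critical point in $B_p$.*

*(b) If $\varepsilon>0$ and $(\xi,\xi')$ is uniform in $[-1,1]^2$, the expected number of critical points of $f_{u+\varepsilon(\xi a_p+\xi'a_p')}$ in $Q_p$ is at most $C\log^2(2+M_p(u)/\varepsilon)$.*

*(c) If $\delta>0$, $u\ge\delta\,v(p)^{-1/2}\mathbf 1_{K_p}$ on $\mathcal D$, and $M_p(w)\le c_0\delta$, then $f_{u+w}$ has no critical point in $Q_p$.*

*Proof.* We choose $\rho_0$ large, then $r$ small, then $c_0$ small. The inclusions follow from (4).

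**STEP 1: The critical point equation.** By (5), $f_u(x)$ is a positive constant times $e^{-|x|^2/2+m\cdot x}H_u(z)$. So $x$ is critical if and only if
$$\nabla H_u(z)=H_u(z)\,b(z),\qquad b(z)=A^{-1}(p-m)+A^{-1}A^{-T}z. \tag{6}$$
Since $|A^Tp|\le\|p\|_p/2\le1/2$, we have
$$p\cdot(p-m)=A^Tp\cdot b(0)\le|b(0)|/2 .$$
As $m\in\mathcal D$, it follows that $\lambda:=|b(0)|\ge|p|^2$ for large $|p|$. By (4),
$$|b(z)-b(0)|\le C|p|^2|z|\le C\lambda|z| .$$

Multiplying $A$ on the right by a rotation changes neither $M_p$ nor $Q_p$. So we may assume $b(0)=(\lambda,0)$. Choose $r_1\le1/32$, depending only on $\mathcal D$, such that $|b-b(0)|\le\lambda/2$ on the complex ball $|z|\le r_1$. On this ball the functions $\alpha=1/b_1$ and $\tau=b_2/b_1$ are holomorphic, and
$$|\alpha|\le2/|p|^2,\qquad|\tau|\le1,\qquad\tau(0)=0 .$$
Equation (6) is then equivalent to $\Phi_u(z)=0$, where
$$\Phi_u=\big(H_u-\alpha\,\partial_1H_u,\ \ \partial_2H_u-\tau\,\partial_1H_u\big).$$
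This map is linear in $u$ and real at real points. By Cauchy's estimates, it is bounded by $CM_p(u)$ on $|z|\le r_1/2$, together with its first two derivatives.

**STEP 2: Prescribing jets.** Let $\chi\in C_c^\infty(\mathbb B)$. The image
$$u(y)=|\det A|^{-1/2}e^{\ell_p(y)}\chi(Y)$$
is supported in $K_p$ and has norm at most $e\|\chi\|_{L^2}$. It satisfies $H_u(z)=\int e^{z\cdot Y}\chi(Y)\,dY$.

Fix six functions $\chi$ dual to the monomials of degree at most two. Their linear combinations show that every real 2-jet at $z=0$ is the jet of some $H_u$, with $\|u\|$ at most an absolute constant times the size of the jet. Choose $a_p,a_p',s_p$ such that, modulo $O(|z|^3)$,
$$H_{a_p}=1,\qquad H_{a_p'}=z_2,\qquad H_{s_p}=\alpha(0)+z_1+\tfrac12\big(1+\partial_2\tau(0)\big)z_2^2 .$$
These jets are bounded uniformly in $p$, and hence so are the norms.

**STEP 3: Proof of (a).** Direct computation gives $\Phi_{s_p}(0)=0$ and
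$$L:=D\Phi_{s_p}(0)=\begin{pmatrix}1-\partial_1\alpha(0)&-\partial_2\alpha(0)\\-\partial_1\tau(0)&1\end{pmatrix}.$$
Here $|\nabla\alpha(0)|\le C/|p|^2$ and $|\nabla\tau(0)|\le C$. For $\rho_0$ large we get $\det L\ge1/2$ and $\|L^{-1}\|\le C$. Therefore
$$\big|z-L^{-1}\big(\Phi_{s_p}(z)+t^{-1}\Phi_u(z)\big)\big|\le C|z|^2+Cc_0 .$$
For $r$ and then $c_0$ small, the map on the left sends the real disc $|z|\le r/13$ into itself. By Brouwer's theorem it has a fixed point, which is a zero of $\Phi_{u+ts_p}$. The corresponding $x$ lies in $B_p$ by (4).

**STEP 4: Proof of (b).** Let $\Psi(z)$ be the matrix with columns $\Phi_{a_p}(z)$ and $\Phi_{a_p'}(z)$. Then $\Psi(0)$ is the identity. For $r$ small, $\|\Psi^{-1}\|\le2$ on the complex ball $|z|<4r$. The critical points in question are the real solutions, with $|z|<r$, of
$$\Theta(z)=(\xi,\xi'),\qquad\Theta=-\varepsilon^{-1}\Psi^{-1}\Phi_u .$$
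Since $|\Theta|\le CM_p(u)/\varepsilon$, Lemma 9 applied to $z\mapsto\Theta(rz)$ gives (b).

**STEP 5: Proof of (c).** Let $z$ be real with $|z|<r$. On $K_p$ we have $\ell_p<1$ and $|Y|\le2$, so (5) gives $H_u(z)\ge c\delta$. On all of $\mathcal D$ we have $|Y|\le C|p|$. Since $u\ge0$, this gives $|\partial_1H_u|\le C|p|H_u$. Hence $|\alpha\,\partial_1H_u|\le H_u/2$ if $\rho_0$ is large. The first component of $\Phi_{u+w}$ is then at least $c\delta/2-Cc_0\delta$, which is positive for $c_0$ small. ∎

### 3.5. The covering

Choose a maximal family of points $p_j$ with $|p_j|\ge\rho_0$ whose sets $B_{p_j}$ are pairwise disjoint. We write $B_j,Q_j,M_j,s_j,\dots$ for the objects attached to $p_j$. Put $n(\rho)=\#\{j:|p_j|\le\rho\}$.

**Lemma 12.** *Every $x$ with $|x|\ge\rho_0$ lies in some $Q_j$, and then $|p_j|\le2|x|$. For large $\rho$ one has $n(\rho)\asymp V(\rho)$. Finally,*
$$\sum_jM_j(u)^2\le C\|u\|^2\qquad\text{for every image }u. \tag{7}$$

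*Proof.* By maximality, $B_x$ meets some $B_j$ at a point $x'$. Lemma 8 gives $\|\cdot\|_{p_j}\le2\|\cdot\|_{x'}\le4\|\cdot\|_x$. So $\|x-p_j\|_{p_j}<5r/3$, and $x\in Q_j$ by (4). The bound on $|p_j|$ follows from $|x-p_j|\le|p_j|/2$.

By Lemma 8, the integrals of $v$ over $B_j$ and over $Q_j$ are both $\asymp1$. Disjointness and covering then give
$$n(\rho)\le CV(2\rho),\qquad V(\rho/2)-V(\rho_0)\le Cn(\rho).$$
With Proposition 4, this proves $n(\rho)\asymp V(\rho)$.

If $x\in B_j^*$, then $B_j$ lies in the ball $\{x':\|x'-x\|_x\le1\}$, and both sets have area $\asymp1/v(x)$. So each point belongs to at most $C$ of the sets $B_j^*$. Summing the first inequality of Lemma 10 and applying Lemma 7 gives (7). ∎

We number the points $p_1,p_2,\dots$ by nondecreasing modulus. Below we use the standard fact that a series of independent centered Hilbert-valued random variables with summable variances converges almost surely and in mean square.

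### 3.6. The lower bound

Fix $\eta>0$. For $k\ge1$ put
$$n_k=\lceil2^kk^{-1-2\eta}\rceil,\qquad\delta_k^2=2^{-k}k^{\eta}.$$
For $1\le i\le n_k$, let $J_{k,i}$ be uniform in $\{1,\dots,2^k\}$ and let $\sigma_{k,i}$ be a uniform sign, all these variables being independent. Define
$$w_{k,i}=\sigma_{k,i}\,\delta_k\,s_{J_{k,i}},\qquad w_k=\sum_iw_{k,i},\qquad w=\sum_kw_k .$$
The series converges, because $\mathbb E\|w_k\|^2\le Cn_k\delta_k^2$ is summable.

Fix an arbitrary image $u$ and put $U_k=u+w-w_k$. This image is independent of the variables of level $k$. At level $k$, writing $J=J_{k,i}$, we discard the index $i$ in either of two cases:

1. $M_J(U_k)>c_0\delta_k/2$;
2. $M_J(w_k-w_{k,i})>c_0\delta_k/2$, or $J=J_{k,i'}$ for some $i'\ne i$.

*The first case.* Condition on $U_k$ and suppose that $\|U_k\|^2\le k^{\eta/2}$. By (7), the proportion of $j\le2^k$ with $M_j(U_k)>c_0\delta_k/2$ is at most $Ck^{-\eta/2}$. This is less than $1/8$ for large $k$. By Chebyshev's inequality, more than $n_k/4$ indices fall in the first case with conditional probability at most $C/n_k$. These bounds are summable. Moreover $U_k\to u+w$ almost surely, so the condition on $\|U_k\|$ holds for all large $k$.

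*The second case.* The image $w_k-w_{k,i}$ is independent of $J$. By (7) and Markov's inequality, a given index falls in the second case with probability at most
$$C\,2^{-k}\delta_k^{-2}\,\mathbb E\|w_k-w_{k,i}\|^2+n_k2^{-k}\le Cn_k2^{-k}.$$
So more than $n_k/4$ indices fall in this case with probability at most $Cn_k2^{-k}$. This is also summable.

By the Borel–Cantelli lemma, almost surely at least $n_k/2$ indices are kept at every large level $k$. A kept index satisfies $M_J(u+w-w_{k,i})\le c_0\delta_k$. By Proposition 11(a), $f_{u+w}$ has a critical point in $B_J$. Distinct kept indices give disjoint sets $B_J$.

Given a large $\rho$, take the largest $k$ with $2^k\le n(\rho/2)$. The sets $B_1,\dots,B_{2^k}$ lie in $\{|x|\le\rho\}$, and $2^k\asymp V(\rho)$. Hence, almost surely, the image $u+w$ satisfies
$$N(\rho)\ge n_k/2\ge c_\eta\,V(\rho)(\log V(\rho))^{-1-2\eta}\qquad\text{for all large }\rho .$$
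Thus $w$ is a witness for the lower bound in (1) whenever $\gamma>1+2\eta$.

### 3.7. The upper bound

Let $\xi_j,\xi_j'$ be independent and uniform in $[-1,1]$. Put
$$\varepsilon_j=j^{-1/2}\log^{-3}(j+1),\qquad w_j^*=\varepsilon_j(\xi_ja_j+\xi_j'a_j'),\qquad w^*=\sum_jw_j^* .$$
The series converges because $\sum\varepsilon_j^2<\infty$. By Lemma 10, $M_j(w_j^*)\le C\varepsilon_j$.

Let $U$ be a bounded random image independent of $w^*$. In this subsection, constants may also depend on its bound. Let $N_j$ be the number of critical points of $f_{U+w^*}$ in $Q_j$, and put $X_j=M_j(U+w^*)/\varepsilon_j$. Let $\mathcal F_j$ be the $\sigma$-algebra generated by $U$ and by the pairs $(\xi_i,\xi_i')$ with $i\ne j$. By Proposition 11(b),
$$\mathbb E[N_j\mid\mathcal F_j]\le C\log^2\big(2+M_j(U+w^*-w_j^*)/\varepsilon_j\big)\le C\log^2(2+X_j).$$

Let $k\ge2$. Separating the cases $X\le k^{10}$ and $X>k^{10}$ gives
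$$\log^2(2+X)\le C\log^2k+Ck^{-10}X^2 .$$
Also $\sum_{j\le2^k}\mathbb EX_j^2\le C2^kk^6$ by (7). So, for any events $E_j\in\mathcal F_j$,
$$\sum_{j\le2^k}\mathbb E[N_j\mathbf 1_{E_j}]\le C\log^2k\sum_{j\le2^k}\mathbb P(E_j)+C2^kk^{-4}. \tag{8}$$

Take for $U$ an arbitrary fixed image, and for $E_j$ the sure event. Then $\sum_{j\le2^k}\mathbb EN_j\le C2^k\log^2k$. By Markov's inequality and the Borel–Cantelli lemma, for each $\eta>0$, almost surely
$$\sum_{j\le2^k}N_j\le2^kk^{1+\eta}\qquad\text{for all large }k. \tag{9}$$
Thus (9) holds for almost every image.

Almost every image also has Morse smoothing, by Theorem 14 below, and then $N(\rho_0)<\infty$. By Lemma 12,
$$N(\rho)\le N(\rho_0)+\sum_{j\le n(2\rho)}N_j. \tag{10}$$
Together with (9), this gives the upper bound in (1) for $\gamma>1+\eta$. Intersecting the prevalent sets obtained here and in §3.6 along a sequence $\eta\to0$ proves Theorem 3(i). ∎

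### 3.8. Optimality of the exponent

We prove Theorem 3(ii). It suffices to treat $0<\gamma<1$. Given any proposed witness, we construct a nonnegative image that removes most of its critical points along a sequence of scales.

Suppose that the lower bound in (1) holds for almost every image. Let $w$ be a bounded witness for three properties together: this bound, the Morse property, and (9) with $\eta=1$. Take $w^*$ as in §3.7, independent of $w$. By Fubini's theorem, $W=w+w^*$ is also a witness. Constants may now depend on $w$ and $\gamma$.

Put $\mathcal J_k=\{j:\ 2^kk^{-4}<j\le2^k\}$ and $\rho=|p_{2^k}|/3$. Then $n(2\rho)<2^k\le n(3\rho)$, so $V(\rho)\asymp2^k$. By (9), the indices $j\le2^kk^{-4}$ contribute $O(2^kk^{-2})$ to (10). Hence, for every image $u$, the critical points of $f_{u+W}$ almost surely satisfy
$$\sum_{j\in\mathcal J_k}N_j\ge c\,2^kk^{-\gamma}\qquad\text{for all large }k. \tag{11}$$

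Put $\mathcal E_k=\sum_{j\in\mathcal J_k}\mathbb E\,M_j(W)^2$. A given $j$ belongs to at most $C\log l$ of the sets $\mathcal J_k$ with $l\le k\le2l$. So (7) gives $\sum_{k=l}^{2l}\mathcal E_k\le C\log l$. Consequently
$$\mathcal E_k\le Ck^{-1}\log k$$
for infinitely many $k$. Fix $0<\nu<1-\gamma$, and choose an infinite set $\mathcal K$ of such $k$ with $\sum_{k\in\mathcal K}k^{-\nu/2}\le1$. Define
$$u=\sum_{k\in\mathcal K}t_k\Big(\sum_{j\le2^k}\frac{\mathbf 1_{K_{p_j}}}{v(p_j)}\Big)^{1/2},\qquad t_k^2=2^{-k}k^{-\nu}.$$
The $k$-th term has norm $k^{-\nu/2}$, so $\|u\|\le1$. For $k\in\mathcal K$ and $j\le2^k$ we have $u\ge t_k\,v(p_j)^{-1/2}\mathbf 1_{K_{p_j}}$.

Fix a large $k\in\mathcal K$ and take $U=u+w$ in §3.7. For $j\in\mathcal J_k$ let
$$E_j=\{M_j(W-w_j^*)>c_0t_k/2\}\in\mathcal F_j ,$$
and let $E_j$ be empty for the other indices. Uniformly for $j\in\mathcal J_k$,
$$M_j(w_j^*)\le C2^{-k/2}k^{-1}=o(t_k).$$
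Outside $E_j$ we therefore have $M_j(W)\le c_0t_k$, and $N_j=0$ by Proposition 11(c). On $E_j$ we have $M_j(W)>c_0t_k/4$. Markov's inequality gives
$$\sum_j\mathbb P(E_j)\le C\mathcal E_k/t_k^2\le C2^kk^{\nu-1}\log k .$$
Now (8) yields
$$\mathbb E\sum_{j\in\mathcal J_k}N_j\le C2^kk^{\nu-1}\log^3k=o(2^kk^{-\gamma})\qquad(k\in\mathcal K,\ k\to\infty).$$
By Fatou's lemma this contradicts (11). ∎

## Appendix A. Residual sets and the hypoelliptic evolution

Here $\mathcal D$ is any bounded open domain. In [4], the lift of a Morse function $f$ is $\bar f=f\,\delta(g)$, where $g(x,\theta)=\nabla f(x)\cdot(\cos\theta,\sin\theta)$. Let $\theta_f(x)$ be the direction of the level set through a regular point $x$. On $S_f$ we have $|\partial_\theta g|=|\nabla f|$, and the fibers over critical points have zero area. So
$$\langle\bar f,\chi\rangle=\int_{\mathbb R^2}\chi(x,\theta_f(x))\,\frac{f(x)}{|\nabla f(x)|}\,dx .$$

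Fix $\beta>0$. Let $P_T$ be the heat kernel on $PT\mathbb R^2$ of the operator $(\cos\theta\,\partial_{x_1}+\sin\theta\,\partial_{x_2})^2+\beta^2\partial_\theta^2$. The evolution of $\bar f$ at time $T>0$ and at the point $q$ is given by the integral
$$\int_{\mathbb R^2}P_T\big(q,(x,\theta_f(x))\big)\,\frac{f(x)}{|\nabla f(x)|}\,dx. \tag{12}$$

The kernel is jointly continuous and strictly positive, and
$$P_T\big((x',\theta'),(x,\theta)\big)\le C_Te^{-c_T|x-x'|^2}. \tag{13}$$
Indeed, $P_T$ is a sum of two values of the heat kernel of $SE(2)$ [4, §2]. This group has polynomial volume growth, so its kernel satisfies two-sided Gaussian bounds in the sub-Riemannian distance [17, Chapter VIII]. That distance is at least $|x-x'|$.

**Theorem 13.** *Let $\mathcal D$ be a bounded open domain and let $\Lambda:(0,\infty)\to(0,\infty)$ be any function. The images whose smoothing is not Morse are dense in $L^2(\mathcal D,\mathbb R)$. Moreover, for a residual set of images in this space, $f$ is Morse and:*

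*(i) $\limsup_{\rho\to\infty}N(\rho)/\Lambda(\rho)=\infty$;*

*(ii) $\bar f$ is not a tempered distribution;*

*(iii) for all $T>0$ and all $q$, the positive and negative parts of the integrand in (12) both have infinite integral.*

*Proof.* **STEP 1: A line of critical points.** Let $0\ne\varphi\in C_c^\infty(\mathcal D)$. Such images are dense. For a real polynomial $P$, integration by parts gives
$$f_{P(-\partial)\varphi}=Pf_\varphi. \tag{14}$$
The analytic function $f_\varphi$ is not identically zero, so there are arbitrarily distant points $p$ with $f_\varphi(p)\ne0$. For such $p$ put
$$L_p(x)=1-\frac{x\cdot p}{|p|^2},\qquad u_p=L_p(-\partial)^4\varphi .$$
Then $u_p\to\varphi$ as $|p|\to\infty$. The function $f_{u_p}=L_p^4f_\varphi$ is critical on the whole line $L_p=0$. This proves the density of non-Morse images.

We now perturb $u_p$ by $tP(-\partial)\varphi$, with $t$ small. The smoothing becomes
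$$f=L_p^4f_\varphi+tPf_\varphi. \tag{15}$$

**STEP 2: Many critical points.** We may assume $f_\varphi(p)>0$, since a change of sign preserves critical points. Take orthonormal coordinates $(z_1,z_2)$ centered at $p$, in which the line is $z_1=0$. Choose $0<a\le1/2$ such that $f_\varphi>0$ on $[-a,a]^2$. Given an integer $M\ge1$, choose by Weierstrass' theorem a polynomial $P$ with
$$|Pf_\varphi-\cos(2\pi Mz_2/a)|<1/2\quad\text{on }[-a,a]^2 .$$

Consider the rectangles $[-a,a]\times[ja/M,(j+1)a/M]$, $0\le j<M$. For small $t>0$, the function (15) is positive on their boundaries and negative at their centers. So it has a local minimum inside each of them. These sign conditions persist for all nearby images, which therefore satisfy $N(|p|+1)\ge M$.

The integer $M$ was chosen after $p$. Hence, for each $n$, the set
$$\{u:\ N(\rho)>n\Lambda(\rho)\text{ for some }\rho>n\}$$
has dense interior. Thus (i) holds on a residual set.

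**STEP 3: Infinite mass.** Now let $P$ be the second-order Taylor polynomial of $1/f_\varphi$ at $p$. Then (15) equals $t+O(|x-p|^3)$. So $|\nabla f|=O(|x-p|^2)$, and for $t\ne0$ the ratio $|f|/|\nabla f|$ is not integrable near $p$. Call $p$ a *flat point*, of the sign of $t$. For each sign and each $n$, the images with a flat point of that sign in $\{|x|>n\}$ are dense.

Adopt the conventions $0/0=0$ and $a/0=\infty$ for $a>0$. By Fatou's lemma, for every Borel function $\psi\ge0$, the functionals
$$u\mapsto\int\psi\,\frac{f_u^\pm}{|\nabla f_u|}\,dx$$
are lower semicontinuous.

For (ii), put $[\chi]_n=\max_{|\kappa|\le n}\sup_x(1+|x|)^n|\partial^\kappa\chi(x)|$. Consider the images for which some nonnegative $\chi\in C_c^\infty(\mathbb R^2)$ satisfies
$$f>0\text{ on }\operatorname{supp}\chi,\qquad\int\chi\,\frac f{|\nabla f|}>n[\chi]_n .$$
This set is open. It is dense, because it contains every image with a positive flat point. If an image with Morse smoothing lies in all these sets, then $\bar f$ is bounded by no Schwartz seminorm.

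For (iii), let $\mu(x)>0$ be the minimum of $P_T((x',\theta'),(x,\theta))$ over all $\theta,\theta'$, all $|x'|\le1+|x|$, and all $T\in[(1+|x|)^{-1},1+|x|]$. This function is continuous. The sets
$$\Big\{u:\ \int_{|x|>n}\mu\,\frac{f_u^\pm}{|\nabla f_u|}\,dx>1\Big\}$$
are open and dense. On their intersection, the tails of the two integrals do not tend to zero, so both integrals diverge outside every disc. For fixed $T$ and $q$, the kernel in (12) is at least $\mu(x)$ for large $|x|$. This gives (iii).

Finally, intersect all these sets with the residual set of images with Morse smoothing given by [4, Appendix A]. ∎

**Theorem 14.** *Let $\mathcal D$ be a bounded open domain. For almost every image, $f$ is Morse and the integral (12) converges absolutely for all $T>0$ and all $q$.*

*Proof.* Fix a nonzero $\varphi\ge0$ in $C_c^\infty(\mathcal D)$, so that $f_\varphi>0$. Let $(\xi_0,\xi)$ be uniform in $[-1,1]\times[-1,1]^2$, and put $w=(\xi_0-\xi\cdot\partial)\varphi$. For an image $u$, (14) shows that $f=f_{u+w}$ satisfies
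$$\nabla f(x)=\nabla f_u(x)+a\nabla f_\varphi(x)+f_\varphi(x)\,\xi,\qquad a=\xi_0+\xi\cdot x .$$
For fixed $x$, the pair $(a,\xi)$ is a system of coordinates on the parameter space, with Jacobian $1$. So $(x,\xi_0,\xi)\mapsto\nabla f(x)$ is a submersion. By the parametric form of Sard's theorem, $f$ is almost surely Morse.

The integral $\int_{[-1,1]^2}|b+\xi|^{-1}d\xi$ is bounded uniformly in $b\in\mathbb R^2$, and $|a|\le1+2|x|$. Hence
$$\mathbb E\,|\nabla f(x)|^{-1}\le C(1+|x|)/f_\varphi(x).$$
Put $R=\sup_{y\in\mathcal D}|y|$. Then $|F_{u+w}(x)|\le C_ue^{R|x|}$ and $F_\varphi(x)\ge ce^{-R|x|}$, so $|f|/f_\varphi\le C_ue^{2R|x|}$. Therefore
$$\mathbb E\int_{\mathbb R^2}e^{-(2R+1)|x|}\frac{|f|}{|\nabla f|}\,dx<\infty .$$
The inner integral is a lower semicontinuous function of the image, and it is almost surely finite. By (13), its finiteness implies the absolute convergence of (12) for all $T$ and $q$. Thus $w$ is a witness. ∎
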